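# Exact Learning of Acyclic $\mathcal{EL}$ Ontologies from Definitions

Claude

*Autonomous unpublished manuscript*

#### Abstract

Konev, Lutz, Ozaki and Wolter proved that acyclic $\mathcal{EL}$ TBoxes cannot be exactly learned in polynomial time, using counterexamples that may not occur in such TBoxes. They asked whether polynomial time suffices once queries and counterexamples are restricted to definitions $A\equiv C$ and $A\sqsubseteq C$. We show that it does not, and give tight bounds for deterministic learners that use only the signature of the target. For targets of size $N$ and counterexamples of polynomial size: (1) if all communication consists of definitions, the complexity is $N^{\Theta(N)}$, so enumerating all TBoxes is optimal up to the constant in the exponent; (2) if only the counterexamples must be definitions, the complexity is $2^{\Theta(N^{1/3}\log^{2/3}N)}$; and (3) if the oracle returns a counterexample of the form $A\sqsubseteq C$ whenever one exists, polynomial time suffices in both settings.

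&nbsp;

Many ontologies are lists of definitions. Each concept name $A$ has at most one axiom, either a *primitive definition* $A\sqsubseteq C$ or a *full definition* $A\equiv C$, and no name depends on itself. It is natural to ask how hard it is to obtain such an *acyclic TBox* by questioning a domain expert.

Konev, Lutz, Ozaki and Wolter (2014; 2018) formalised this question in the exact learning model of Angluin (1988). The learner knows the signature of a target TBox $\mathcal T$ and may put two kinds of query to an oracle:

- an *entailment query* asks whether $\mathcal T$ entails a given axiom;
- an *equivalence query* submits a hypothesis TBox $\mathcal H$, which the oracle either accepts or refutes by an axiom entailed by exactly one of $\mathcal H$ and $\mathcal T$.

They showed that acyclic $\mathcal{EL}$ TBoxes are not polynomial time learnable. Their proof gives a bound of $2^{\Omega(\sqrt N)}$ for targets of size $N$, but it needs counterexamples whose left-hand sides are long conjunctions. An expert who thinks in definitions would never produce these. The first open problem of their 2014 paper is whether acyclic $\mathcal{EL}$ TBoxes become polynomial time learnable when queries and counterexamples are definitions.

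We answer this in the negative. If entailment queries and counterexamples are definitions and hypotheses are sets of definitions, then a learner can be forced to pose queries of total size $N^{\Omega(N)}$ (Theorem 13). This holds for targets with one role name and four full definitions, and it matches the cost of trying all TBoxes. The reason is that a full definition can display an equivalence between two compound concepts at many positions at once, while the learner has no definition that states this equivalence.

One may therefore try giving the learner arbitrary $\mathcal{EL}$ concept inclusions, while the oracle still answers with definitions. We give an algorithm for this protocol whose running time is $2^{O(N^{1/3}\log^{2/3}N)}$ times a polynomial in the size of the counterexamples (Theorem 8). This is below the lower bound for unrestricted counterexamples, so the restriction does help. It helps no further than that, since we prove a matching lower bound (Theorem 16).

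Finally, both lower bounds depend on the oracle returning a full definition when a primitive one is available. If it never does, acyclic TBoxes can be learned in polynomial time, using only definitions and acyclic hypotheses (Theorem 5).

Throughout, learners are deterministic and use no symbols outside the signature of the target. The algorithms come first and the lower bounds second. Two technical lemmas are proved in the appendix.

**Related Work.** The closest work is that of Konev et al. (2014; 2018), from which we take two ideas. Lemmas 2 and 3 specialise their refinement procedure for DL-Lite, and our lower bounds use their device of hiding a path inside a known tree. The adversary argument goes back to Angluin (1988; 1990). In the form used here it is the lower bound half of the certificate method (Hegedűs 1995; Hellerstein et al. 1996). Duarte, Konev and Ozaki (2018) give an exponential algorithm for $\mathcal{EL}$ terminologies in a protocol that admits compound left-hand sides. Konev, Ozaki and Wolter (2016) use data retrieval queries as examples, and Ozaki (2020) surveys the area. Funk, Hosemann and Lutz (2026) characterise sets of definitions by finitely many interpretations, and in that setting too full definitions are far more costly than primitive ones. We know of no earlier superpolynomial lower bound for learning acyclic $\mathcal{EL}$ TBoxes with both kinds of query when counterexamples are definitions.

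## Preliminaries

$\mathcal{EL}$ *concepts* are built from $\top$ and concept names (*names*, for short) using $C\sqcap D$ and $\exists r.C$. We identify a concept $C$ with a finite tree whose nodes are labelled with sets of names and whose edges are labelled with role names. The subtree at a node $d$ is $C|_d$. The *conjuncts* of $C$ are the names in its root label and the concepts $\exists r.C|_e$ for the $r$-successors $e$ of its root.

We write $C\to D$ if there is a root-preserving homomorphism from $C$ to $D$. A tree $J$ is also an interpretation, in which $d$ satisfies $C$ iff $C\to J|_d$. The *product* $C\times D$ consists of the pairs of nodes reached from the two roots by the same role sequence, each labelled with the intersection of the two labels. We have $E\to C\times D$ iff $E\to C$ and $E\to D$ (Baader, Küsters and Molitor 1999).

A *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and equivalences $C\equiv D$. Sizes are string lengths, with each concept or role name counting one. We write $C\sqsubseteq_{\mathcal T}D$ for $\mathcal T\models C\sqsubseteq D$, and use $\equiv_{\mathcal T}$ and the strict version $\sqsubset_{\mathcal T}$ accordingly. These relations are decidable in polynomial time (Baader, Brandt and Lutz 2005). Logarithms are binary and $[n]=\{1,\dots,n\}$.

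A set $\mathcal T$ of definitions is *acyclic* if each name has at most one definition and the relation "the right-hand side for $A$ mentions $B$" has no cycle. A name is *defined* if it has a full definition, and *primitive* otherwise. A *filler* is a concept $K$ such that some $\exists r.K$ occurs in $\mathcal T$. By acyclicity, every $\equiv_{\mathcal T}$-class of names contains a *base name*: one whose right-hand side, if it has one, has no member of the class as a conjunct.

The *unfolding* $U_{\mathcal T}(C)$ is obtained recursively by replacing each defined name with its right-hand side and conjoining each primitive name with its right-hand side, if any. Adding each defined name $X$ to all nodes $d$ with $U_{\mathcal T}(X)\to U_{\mathcal T}(C)|_d$ gives a tree $I_{\mathcal T}(C)$, which is a model of $\mathcal T$. Both trees are $\mathcal T$-equivalent to $C$. This yields Point 1 of the following standard lemma, and Points 2 and 3 are read off from Point 1 (see also Konev et al. 2012).

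**Lemma 1** *Let $\mathcal T$ be acyclic.*

1. *$C\sqsubseteq_{\mathcal T}D$ iff $U_{\mathcal T}(D)\to U_{\mathcal T}(C)$ iff $D\to I_{\mathcal T}(C)$.*
2. *If $C\sqsubseteq_{\mathcal T}E$, where $E$ is a primitive name or an existential restriction, then $C'\sqsubseteq_{\mathcal T}E$ for a single conjunct $C'$ of $C$. Either $C'$ is a name, or $C'=\exists r.C''$ and $E=\exists r.E'$ with $C''\sqsubseteq_{\mathcal T}E'$.*
3. *If $A\sqsubseteq_{\mathcal T}\exists r.D$ for a name $A$, then the right-hand side of some name $B$ with $A\sqsubseteq_{\mathcal T}B$ has a conjunct $\exists r.K$ with $K\sqsubseteq_{\mathcal T}D$.*

Let $\delta(C)$ be the depth of $U_{\mathcal T}(C)$. By Point 1, $C\sqsubseteq_{\mathcal T}D$ implies $\delta(D)\le\delta(C)$.

The target is always an acyclic TBox $\mathcal T$ of size at most $N$, where $N\ge2$. The learner knows its signature $\Sigma$, but not $N$. All queries and counterexamples are over $\Sigma$, and all counterexamples are definitions. A hypothesis $\mathcal H$ is correct if it entails the same definitions over $\Sigma$ as $\mathcal T$. This is logical equivalence whenever $\mathcal H$ consists of definitions or $\mathcal T\models\mathcal H$. We consider two protocols:

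- In the *strict protocol*, entailment queries are definitions and hypotheses are sets of definitions. Hypotheses may be cyclic and may define a name several times.
- In the *liberal protocol*, entailment queries are arbitrary $\mathcal{EL}$ CIs and hypotheses are arbitrary $\mathcal{EL}$ TBoxes.

The *cost* of a run is the total size of its queries, each counting at least one. It is a lower bound on running time. As in Konev et al. (2014), a time bound in $N$ and $m$ must hold at every point of a run, where $m$ is the size of the largest counterexample received up to that point.

## Learning from Primitive Counterexamples in Polynomial Time

Call an oracle *primitive-first* if it returns a primitive definition whenever some primitive definition is a counterexample. The algorithm for such oracles first learns all primitive definitions entailed by $\mathcal T$, and then turns some of its axioms into full definitions. The first phase is reused in the next section.

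The learner starts by asking $A\sqsubseteq B$ for all names $A,B$, and picks a representative of each $\equiv_{\mathcal T}$-class. For each representative $A$ it maintains a concept $C_A$ with $A\sqsubseteq_{\mathcal T}C_A$. Initially, $C_A$ is the conjunction of all names $B$ with $A\sqsubseteq_{\mathcal T}B$. Let $C_A^-$ be $C_A$ with the names equivalent to $A$ deleted from the root label. The TBox $\mathcal G$ contains $A\sqsubseteq C_A^-$ for each representative $A$, and $A'\equiv A$ for every other member $A'$ of its class.

Clearly $\mathcal T\models\mathcal G$ and $A\sqsubseteq_{\mathcal G}C_A$. Moreover, $\mathcal G$ is acyclic, because each name $B$ in $C_A^-$ satisfies $\delta(B)<\delta(A)$ or $A\sqsubset_{\mathcal T}B$.

The following rules transform a definition $A\sqsubseteq C$ entailed by $\mathcal T$.

(Saturate) Add a further name from $\Sigma$ to the label of a node, if $\mathcal T$ entails the result.

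(Merge) Identify two $r$-successors of a node, if $\mathcal T$ entails the result.

(Split) Let $e$ be an $r$-successor of $d$, and let $B$ be a name in the label of $d$ with $B\sqsubseteq_{\mathcal T}\exists r.C|_e$. If $d$ is the root, require also $B\not\equiv_{\mathcal T}A$. Pass to $B\sqsubseteq\exists r.C|_e$ if $\mathcal G$ does not entail it, and otherwise delete the subtree at $e$.

Following Konev et al., we call $A\sqsubseteq C$ *essential* if $\mathcal T$ entails it and no rule applies. The initial definitions $A\sqsubseteq C_A$ are essential.

**Lemma 2** *If $A\sqsubseteq C$ is essential, then the number of non-root nodes of $C$ is at most the number of occurrences of existential restrictions in the right-hand sides of the names equivalent to $A$.*

**Proof.** We assign to each node $d$ a concept $K_d\sqsubseteq_{\mathcal T}C|_d$, starting with $A$ at the root. Let $e$ be an $r$-successor of $d$. By Lemma 1 we can choose an occurrence $\exists r.K_e$ with $K_e\sqsubseteq_{\mathcal T}C|_e$ that is a conjunct either (i) of $K_d$, or (ii) of the right-hand side of a name $B$ with $K_d\sqsubseteq_{\mathcal T}B$.

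Consider any tree whose nodes are assigned concepts such that the root gets $A$, each $K_d$ implies the label of $d$, and $K_d\sqsubseteq_{\mathcal T}\exists r.K_e$ for each $r$-edge $(d,e)$. By induction from the leaves, $A$ implies that tree. Since Saturate does not apply, the label of $d$ therefore contains every name implied by $K_d$. Since Merge does not apply, siblings receive different occurrences.

In case (ii), $B$ is thus in the label of $d$. As Split does not apply, $d$ is the root and $B\equiv_{\mathcal T}A$. So the successors of the root receive distinct conjuncts of right-hand sides of names equivalent to $A$, and the successors of any other node $d$ receive distinct conjuncts of $K_d$. Hence the assignment of occurrences is injective. ∎

**Lemma 3** *Suppose that $A\sqsubseteq C$ is entailed by $\mathcal T$ but not by $\mathcal G$. In time polynomial in $N+|C|$, and querying only primitive definitions, one can replace some $C_B$ by a concept with more nodes such that $B\sqsubseteq C_B$ remains essential.*

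**Proof.** Apply the rules exhaustively to $A\sqsubseteq C$. Each result is entailed by $\mathcal T$ and not by $\mathcal G$: the first two rules strengthen the definition, and the two possible results of Split together entail it.

No rule adds nodes. Merge and Split remove a node, except that Split at the root may instead pass to a strictly more general left-hand side. So these two rules are applied at most $|C|\cdot|\Sigma|$ times, and there are at most $|C|\cdot|\Sigma|$ consecutive applications of Saturate. We obtain an essential $B\sqsubseteq D$ not entailed by $\mathcal G$, and may take $B$ to be a representative.

Now apply Merge exhaustively to $B\sqsubseteq C_B\sqcap D$, obtaining $B\sqsubseteq C^*$. Let $g$ map the nodes of $C_B$ and $D$ to their images in $C^*$. Every node and edge of $C^*$ is an image under $g$. A name that is present at $g(d)$, or can be added there, can also be added at $d$, and so is already in the label of $d$. Thus Saturate does not apply to $C^*$, and $g$ preserves labels exactly. If Split applied to an edge $(g(d),g(e))$, it would apply to $(d,e)$. Hence $B\sqsubseteq C^*$ is essential.

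The map $g$ is injective on $C_B$, since otherwise Merge would apply to $B\sqsubseteq C_B$. If it mapped $C_B$ onto $C^*$, the two trees would be isomorphic and $\mathcal G$ would entail $B\sqsubseteq D$. So $C^*$ has more nodes than $C_B$. ∎

We call this step *refining* $\mathcal G$. By Lemma 2, $\mathcal G$ can be refined at most $N$ times.

```
Algorithm 1  Learning from a primitive-first oracle
1  Initialise G
2  while Equivalent(G)? returns a primitive definition A ⊑ C do
3      refine G using A ⊑ C
4  H := G
5  for each representative A such that T entails A ≡ C_A^- do
6      replace A ⊑ C_A^- by A ≡ C_A^- in H
7  return H
```

When the loop in Line 2 ends, $\mathcal G$ entails every primitive definition over $\Sigma$ that $\mathcal T$ entails.

**Lemma 4** *With a primitive-first oracle, the TBox $\mathcal H$ returned by Algorithm 1 is equivalent to $\mathcal T$.*

**Proof.** We have $\mathcal T\models\mathcal H$ and $\mathcal H\models\mathcal G$. We show that $C\sqsubseteq_{\mathcal T}D$ implies $C\sqsubseteq_{\mathcal H}D$ for all $C,D$ over $\Sigma$, by induction on $\delta(D)$. It suffices to treat existential restrictions and then names. If $B\sqsubseteq_{\mathcal T}D$ for a name $B$ that is a conjunct of $C$, then $B\sqsubseteq_{\mathcal G}D$ and we are done. So assume there is no such name.

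If $D=\exists r.D'$, then by Lemma 1 the concept $C$ has a conjunct $\exists r.C'$ with $C'\sqsubseteq_{\mathcal T}D'$, and the induction hypothesis applies.

If $D$ is a name, we may assume it is a representative $A$. We use an inner induction on the number of names strictly above $A$. Let $A'$ be a base name in the class of $A$. By Lemma 1(2) and our assumption, $A'$ is not primitive, so $\mathcal T$ contains some $A'\equiv D_0$.

The names among the conjuncts of $D_0$ are strictly above $A$ and hence are conjuncts of $C_A^-$. For each conjunct $\exists r.K$ of $D_0$ we have $A\sqsubseteq_{\mathcal G}\exists r.K$. Since $U_{\mathcal G}(A)=A\sqcap U_{\mathcal G}(C_A^-)$, this gives $C_A^-\sqsubseteq_{\mathcal G}\exists r.K$. Therefore $C_A^-\sqsubseteq_{\mathcal T}D_0\equiv_{\mathcal T}A$, and $\mathcal H$ contains $A\equiv C_A^-$.

Each conjunct of $C_A^-$ has $\delta$-value at most $\delta(A)$, and is an existential restriction or a name strictly above $A$. These cases have been treated, so $C\sqsubseteq_{\mathcal H}C_A^-\sqsubseteq_{\mathcal H}A$. ∎

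Lemmas 2 to 4 give the result of this section.

**Theorem 5** *With a primitive-first oracle, acyclic $\mathcal{EL}$ TBoxes are polynomial time learnable in the strict protocol, using only acyclic hypotheses.*

## Learning with General Hypotheses in Subexponential Time

We turn to the liberal protocol with an arbitrary oracle. The new case is a counterexample $A\equiv C$ for which the learner already knows $A\sqsubseteq C$. The algorithm finds all short consequences of $\mathcal T$ of certain forms by exhaustive search, and stores one further CI for each counterexample that these do not explain.

Besides $\mathcal G$, it maintains a set $\mathcal K$ of concepts and a set $\mathcal R$ of stored CIs. The *pool* $\mathcal P$ consists of the names in $\Sigma$ and all $\exists r.K$ with $r\in\Sigma$ and $K\in\mathcal K$. Let $t$ be the least positive integer such that $\mathcal R$ has fewer than $t^t$ members. An existential restriction over $\Sigma$ is *short* if its size is at most $t$.

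For a name $B$, let $\mathrm{Up}(B)$ be the conjunction of all short $E$ with $B\sqsubseteq_{\mathcal T}E$ and all names $B'$ with $B\sqsubset_{\mathcal T}B'$. Let $\mathcal S$ be the set of CIs entailed by $\mathcal T$ that have one of these forms:

(a) $p\sqsubseteq q$, where $p\in\mathcal P$, and $q$ is in $\mathcal P$ or is short;

(b) $\mathrm{Up}(B)\sqcap p_1\sqcap\dots\sqcap p_j\sqsubseteq B$, where $B$ is a name, $0\le j\le t$ and $p_1,\dots,p_j\in\mathcal P$.

The set $\mathcal S$, and every test on $\mathcal T$ in Algorithm 2, is computed by entailment queries.

```
Algorithm 2  Learning in the liberal protocol
1  Initialise G;  K := ∅;  R := ∅
2  loop
3      compute S and set H := G ∪ S ∪ R
4      if Equivalent(H)? returns "yes" then return H
5      let A ⊑ C or A ≡ C be the counterexample
6      if G does not entail A ⊑ C then refine G and go to Line 3
7      delete subtrees of C as long as T still entails C ⊑ A
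8      if C|e is T-equivalent to no member of K, for a non-root node e,
           then add C|e to K and go to Line 3
9      let K_d be the member of K that is T-equivalent to C|d
           (for the root d, let K_d := A)
10     choose a deepest node d such that H does not entail C|d ⊑ K_d
11     X0 := label(d) ∪ { ∃r.K_e : e is an r-successor of d }
12     X := { p ∈ P : H entails ⊓X0 ⊑ p }
13     add ⊓X ⊑ K_d to R
```

The algorithm maintains $\mathcal T\models\mathcal H$, so $\mathcal T$ entails every counterexample. If Line 7 is reached, the counterexample is $A\equiv C$ and $C\not\sqsubseteq_{\mathcal H}A$. Line 7 preserves this as well as $A\equiv_{\mathcal T}C$, so the node $d$ in Line 10 exists. By the choice of $d$ we have $C|_d\sqsubseteq_{\mathcal H}\bigsqcap X_0\equiv_{\mathcal H}\bigsqcap X$. Hence in Line 13

$$\textstyle\bigsqcap X\equiv_{\mathcal T}K_d,\qquad \bigsqcap X\not\sqsubseteq_{\mathcal H}K_d,\qquad X=\{p\in\mathcal P\mid \bigsqcap X\sqsubseteq_{\mathcal H}p\}.\tag{1}$$

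In particular, the added CI is entailed by $\mathcal T$ and is new.

**Lemma 6** *Every member of $\mathcal K$ is $\mathcal T$-equivalent to a filler. Hence $\mathcal K$ has at most $N$ members.*

**Proof.** Consider $C$ after Line 7 and argue from the root downwards. Suppose $C|_d\equiv_{\mathcal T}K$, where $K$ is $A$ or a filler, and let $e$ be an $r$-successor of $d$. By Lemma 1 there is a filler $K'$ with $K\sqsubseteq_{\mathcal T}\exists r.K'$ and $K'\sqsubseteq_{\mathcal T}C|_e$.

By Lemma 1(2), a single conjunct of $C|_d$ implies $\exists r.K'$. It must be the conjunct contributed by $e$, since otherwise Line 7 would have deleted $e$. Thus $C|_e\equiv_{\mathcal T}K'$. The bound follows because the members of $\mathcal K$ are pairwise inequivalent. ∎

Let $t_0=\lceil(N/\log N)^{1/3}\rceil$. Call a defined name *heavy* if its right-hand side has more than $t_0$ conjuncts that are existential restrictions of size greater than $t_0$. There are at most $N/t_0^2\le t_0\log N$ heavy names. The next lemma shows that they determine the stored CIs.

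**Lemma 7** *Suppose Line 13 adds $\bigsqcap X\sqsubseteq K$ while $t\ge t_0$. Then $p\in\mathcal P$ belongs to $X$ iff*

$(*)$ *$K\sqsubseteq_{\mathcal T}p$, and $X$ contains every heavy name $B$ with $p\sqsubseteq_{\mathcal T}B$.*

**Proof.** Members of $X$ satisfy $(*)$ by (1) and the CIs of form (a). Conversely, let $p$ satisfy $(*)$. If $p$ is a primitive name or an existential restriction, then a single member of $X$ implies it by Lemma 1(2), and so $p\in X$ by (a).

For the remaining names we use induction on the number of names strictly above $p$. Let $B$ be a base name in the class of $p$. It satisfies $(*)$, and by (a) it suffices to show $B\in X$. This is clear if $B$ is primitive or heavy, so let $B\equiv D\in\mathcal T$ with $B$ not heavy.

The names strictly above $B$ satisfy $(*)$ and are in $X$ by induction. Each short $E$ with $B\sqsubseteq_{\mathcal T}E$ is implied by a single member of $X$, and this CI has form (a). Hence $\bigsqcap X\sqsubseteq_{\mathcal H}\mathrm{Up}(B)$.

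All conjuncts of $D$ occur in $\mathrm{Up}(B)$, except for $j\le t_0\le t$ existential restrictions that are not short. Each of these is implied by a single member $p_i$ of $X$. So $\mathrm{Up}(B)\sqcap p_1\sqcap\dots\sqcap p_j\sqsubseteq B$ is in $\mathcal S$, and $B\in X$ by (1). ∎

**Theorem 8** *In the liberal protocol, acyclic $\mathcal{EL}$ TBoxes are learnable in time $2^{O(N^{1/3}\log^{2/3}N)}\cdot m^{O(1)}$, using only hypotheses entailed by the target.*

**Proof.** Line 13 is executed at most $t_0^{t_0}\le N^{t_0}$ times while $t<t_0$. Afterwards, Lemma 7 shows that $X$ is determined by $\mathcal K$, by $K_d$, and by the set of heavy names in $X$. During a run these take at most $N+1$, $2N$ and $N^{t_0}$ values respectively. No CI is added twice, so $\mathcal R$ has $N^{O(t_0)}$ members. Lines 6 and 8 each end at most $N$ iterations, so there are $N^{O(t_0)}$ iterations.

If $t>t_0$, then $t_0^{\,t-1}\le(t-1)^{t-1}\le N^{O(t_0)}$. Since $\log t_0=\Omega(\log N)$, we always have $t=O(t_0)$. There are $N^{O(t)}$ short concepts, and the pool has at most $N+N^2$ members, each of size $O(m)$. An iteration therefore takes time $N^{O(t_0)}m^{O(1)}$. Finally, $t_0\log N=O(N^{1/3}\log^{2/3}N)$. ∎

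## Limits of Learnability from Definitions

Both lower bounds start from a *template*. This is an acyclic TBox $\mathcal T_*$ over $\Sigma\cup\{F\}$, where $F\notin\Sigma$ is a name without a definition. For each $\sigma\in[n]^n$ we choose a concept $F_\sigma$ over $\Sigma$, and obtain a target $\mathcal T_\sigma$ with signature $\Sigma$ by substituting $F_\sigma$ for $F$.

Every axiom over $\Sigma$ entailed by $\mathcal T_*$ is entailed by all $\mathcal T_\sigma$, as one sees by interpreting $F$ as $F_\sigma$. The oracle will answer as though the target were $\mathcal T_*$. We abbreviate $\sqsubseteq_{\mathcal T_*}$, $\equiv_{\mathcal T_*}$, $U_{\mathcal T_*}$ and $U_{\mathcal T_\sigma}$ to $\sqsubseteq_*$, $\equiv_*$, $U_*$ and $U_\sigma$. A hypothesis *$m$-agrees* with $\mathcal T_*$ if the two entail the same definitions over $\Sigma$ of size at most $m$.

**Lemma 9** *Fix a protocol and a number $m\ge1$. Suppose that*

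1. *the TBoxes $\mathcal T_\sigma$ are pairwise inequivalent;*
2. *every definition or admissible entailment query $\alpha$ over $\Sigma$ with $\mathcal T_*\not\models\alpha$ is entailed by at most $|\alpha|$ of them;*
3. *every admissible hypothesis that $m$-agrees with $\mathcal T_*$ has size at least $n^n$.*

*Then every learner has a run on some $\mathcal T_\sigma$ whose cost reaches $(n^n-1)/m$ before any counterexample of size greater than $m$ is returned.*

**Proof.** While the cost, including the current query, is below $(n^n-1)/m$, the oracle proceeds as follows. It answers entailment queries according to $\mathcal T_*$. It answers an equivalence query with a definition of size at most $m$ on which the hypothesis and $\mathcal T_*$ differ, which exists by Point 3.

By Point 2, the answer to a query of size $s$ is wrong for at most $sm$ of the targets. So at least two targets are consistent with all answers so far, and by Point 1 the learner cannot yet halt. When the cost reaches the bound, fix any remaining $\mathcal T_\sigma$ as the target. ∎

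A learner may run longer after receiving a large counterexample, so Point 3 refers to small definitions only. The next lemma lets us shorten large ones.

**Lemma 10** *Let $I$ be a tree with $u$ nodes and let $D\not\to I$. Then there is a tree $D'$ with at most $2u$ nodes such that $D'\to D$ and $D'\not\to I$. If no node of $I$ has two successors for the same role, then $D'$ can be taken to be a path with at most one name, whose depth exceeds that of $I$ by at most one.*

**Proof.** We use induction on $I$. If some name is in the root label of $D$ but not in that of $I$, let $D'$ be this name. Otherwise $D$ has a conjunct $\exists r.E$ such that $E$ maps to none of the subtrees $I_1,\dots,I_k$ at the $r$-successors of the root of $I$, where $k\ge0$. Induction gives a tree $E_i$ for each pair $E,I_i$. Take $D'=\exists r.(E_1\sqcap\dots\sqcap E_k)$. ∎

For a name $X\in\Sigma$, let $I_X$ be $I_{\mathcal T_*}(X)$ with $F$ erased. By Lemma 1, for concepts $D$ over $\Sigma$ we have $X\sqsubseteq_*D$ iff $D\to I_X$.

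We begin with the strict protocol. Let $n\ge2$, let $r$ be the only role name, and put

$$F_\sigma=\exists r.(Y_{\sigma_1}\sqcap\exists r.(Y_{\sigma_2}\sqcap\dots\exists r.Y_{\sigma_n})\cdots).$$

The first part of the template makes $Z_0$ imply every such path from which at least one *letter* $Y_a$ has been omitted. Thus $\sigma$ cannot be found one letter at a time:

$$\begin{aligned}
Y&\sqsubseteq Y_1\sqcap\dots\sqcap Y_n\\
W_j&\sqsubseteq\exists r.(Y\sqcap W_{j+1})&&(1\le j<n)\\
Z_j&\sqsubseteq\exists r.(Y\sqcap Z_{j+1})\sqcap\exists r.W_{j+1}&&(0\le j<n-1)\\
Z_{n-1}&\sqsubseteq\exists r.W_n.
\end{aligned}$$

The second part consists of four full definitions:

$$\begin{aligned}
E_b&\equiv Z_0\sqcap F\sqcap P_b\qquad(b\in\{0,1\})\\
B&\equiv Z_0\sqcap F\sqcap\textstyle\bigsqcap_{j\in[n]}\exists r.(Q_j\sqcap E_0\sqcap P_1)\\
A&\equiv\textstyle\bigsqcap_{i\in[n]}\exists r.(Q_i\sqcap B\sqcap P_0).
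\end{aligned}$$

Each $\mathcal T_\sigma$ has size $O(n)$. The concepts $E_0\sqcap P_1$ and $E_1\sqcap P_0$ are equivalent, but no name is equivalent to them. Choosing between them at $n^2$ positions gives $A\equiv_*C_\beta$ for every $\beta\in\{0,1\}^{n\times n}$, where

$$C_\beta=\textstyle\bigsqcap_{i\in[n]}\exists r.\Big(Q_i\sqcap E_0\sqcap\bigsqcap_{j\in[n]}\exists r.(Q_j\sqcap E_{\beta_{ij}}\sqcap P_0\sqcap P_1)\Big).$$

The first of the following two lemmas is proved in the appendix.

**Lemma 11** *This template satisfies Points 1 and 2 of Lemma 9 for the strict protocol.*

**Lemma 12** *There is an $m=O(n^9)$ such that every set $\mathcal H$ of definitions over $\Sigma$ that $m$-agrees with $\mathcal T_*$ has at least $2^{n^2}$ members.*

**Proof.** Obtain $J_\beta$ from $C_\beta$ by conjoining $I_X$ at each node, for each name $X$ in the label of that node. Then $J_\beta\equiv_*A$, and $J_\beta$ mentions neither $A$ nor $B$. Each label in $J_\beta$ comes from some $I_{X'}$, which was a model of $\mathcal T_*$ before $F$ was erased. Hence

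$$I_X\to J_\beta|_d\quad\text{whenever $X$ is in the label of $d$.}\tag{2}$$

The tree $U_*(Z_0)$ has $O(n^2)$ nodes, so all $I_X$ and $J_\beta$ have $O(n^4)$ nodes. Their products have $O(n^8)$ nodes, and $|\Sigma|=O(n)$. We can thus choose $m=O(n^9)$ to bound every definition to which we apply agreement below.

First, for all names $X$ and concepts $D$ over $\Sigma$,

$$X\sqsubseteq_{\mathcal H}D\quad\text{iff}\quad D\to I_X.\tag{3}$$

Agreement on $X\sqsubseteq I_X$ gives the direction from right to left. If the other direction failed, Lemma 10 would give a small $X\sqsubseteq D'$ entailed by $\mathcal H$ but not by $\mathcal T_*$.

By agreement, $\mathcal H\models A\equiv C_\beta$. The root of $J_\beta$ satisfies $C_\beta$ but not $A$, so $J_\beta$ is not a model of $\mathcal H$. By (2) and (3), it satisfies the left-to-right inclusion of every definition in $\mathcal H$. So there are a definition $X\equiv D\in\mathcal H$ and a node $d$ such that $D\to J_\beta|_d$ and $X$ is not in the label of $d$.

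*Claim.* $X=A$ and $d$ is the root.

Let $L=I_X\times J_\beta|_d$. By (3), $D\to L\to I_X$, and so $\mathcal H\models X\equiv L$. By agreement, $L\sqsubseteq_*X$. We exclude the other possibilities for $X$.

- Suppose $X$ is primitive. By Lemma 1(2), some name in the root label of $L$ implies $X$. That name is in the label of $d$, and then so is $X$ by (2), a contradiction.
- Suppose $X\in\{E_0,E_1,B\}$. Then $L\sqsubseteq_*F$, so by Lemma 1(2) the root label of $L$ contains one of these three names. The only one in the root label of $I_X$ is $X$ itself, which is not in the label of $d$. This is again a contradiction.

So $X=A$ and $J_\beta|_d\sqsubseteq_*A\sqsubseteq_*\exists r.(Q_1\sqcap\exists r.Q_1)$. Unfolding a concept that mentions neither $A$ nor $B$ creates no label $Q_i$. In $J_\beta$, such labels occur only at depths one and two. Hence $d$ is the root, which proves the claim.

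We have found, for every $\beta$, a definition $A\equiv D_\beta$ in $\mathcal H$ with $D_\beta\to J_\beta$. Suppose that $D_\beta=D_{\beta'}$ although $\beta_{ij}\ne\beta'_{ij}$, and let $L=J_\beta\times J_{\beta'}$. Then $D_\beta\to L\to J_\beta\to I_A$, so $\mathcal H\models A\equiv L$. By agreement,

$$L\sqsubseteq_*A\sqsubseteq_*\exists r.(Q_i\sqcap\exists r.(Q_j\sqcap F)).$$

In $U_*(L)$, only one path from the root passes through the labels $Q_i$ and then $Q_j$. It ends in the pair formed by the $(i,j)$-nodes of $J_\beta$ and $J_{\beta'}$. One of these carries $E_0$ but not $E_1$, and the other carries $E_1$ but not $E_0$. The pair therefore carries none of $E_0,E_1,B$ in $L$, and is not labelled $F$ in $U_*(L)$. This contradiction shows that the $D_\beta$ are pairwise distinct. ∎

**Theorem 13** *For all large $N$, every learner in the strict protocol can be forced to reach cost $N^{\Omega(N)}$ on an acyclic $\mathcal{EL}$ TBox of size at most $N$, while having received only counterexamples of size $O(N^9)$. This holds for targets with one role name and four full definitions. In particular, acyclic $\mathcal{EL}$ TBoxes are not polynomial time learnable in this protocol. Time $N^{O(N)}$ suffices.*

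**Proof.** Apply Lemmas 9, 11 and 12 with $n=\Theta(N)$, noting that $2^{n^2}\ge n^n$. For the upper bound, submit all acyclic TBoxes over $\Sigma$ as hypotheses in order of size, and ignore the counterexamples. ∎

In the liberal protocol the learner can state $E_0\sqcap P_1\sqsubseteq E_1$ directly, so we need a different template. The proof of Theorem 8 suggests its shape. It should have about $n\log n$ heavy names, each with $n$ hidden conjuncts of length $n$.

Let $n=2^k$ with $k\ge1$, and let $\Omega=[n]\times[k]\times\{0,1\}$. We use role names $r_1,\dots,r_n,s_1,\dots,s_n$ and put

$$F_\sigma=\exists r_{\sigma_1}.\cdots\exists r_{\sigma_n}.M.$$

For $i\in[n]$ and $w\in\Omega$ we use the abbreviations

$$G_i=\exists s_i.(P\sqcap Z_0\sqcap F),\qquad G_{i,w}=\exists s_i.(P_w\sqcap Z_0\sqcap F).$$

These are not names in the signature. With $\mathbf 0$ denoting the zero vector, the second template is

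$$\begin{aligned}
Z_j&\sqsubseteq\textstyle\bigsqcap_{a\in[n]}\exists r_a.Z_{j+1}&&(0\le j<n)\\
P&\sqsubseteq\textstyle\bigsqcap_{w\in\Omega}P_w\\
B&\sqsubseteq\textstyle\bigsqcap_{i\in[n]}\exists s_i.(P\sqcap Z_0)\\
W_w&\equiv B\sqcap\textstyle\bigsqcap_{i\in[n]}G_{i,w}&&(w\in\Omega)\\
V_{i,\gamma}&\equiv G_i\sqcap\textstyle\bigsqcap_{j\in[k]}W_{(i,j,\gamma_j)}&&(i\in[n],\ \gamma\in\{0,1\}^k)\\
A_i&\equiv\textstyle\bigsqcap_{w\in\Omega}W_w\sqcap\bigsqcap_{i'\ne i}V_{i',\mathbf 0}&&(i\in[n])\\
A&\equiv\textstyle\bigsqcap_{i\in[n]}V_{i,\mathbf 0}.
\end{aligned}$$

The name $F$ occurs $2n^2k+n^2$ times, so each $\mathcal T_\sigma$ has size $O(n^3\log n)$. For each of the $n^n$ tuples $\beta=(\beta_1,\dots,\beta_n)$ with $\beta_i\in\{0,1\}^k$, let

$$S_\beta=\{B\}\cup\{V_{i,\beta_i}\mid i\in[n]\}\cup\{W_{(i,j,\beta_{ij})}\mid i\in[n],\ j\in[k]\}.$$

Since $G_i\sqsubseteq_*G_{i,w}$, we have for all $\beta$ and $i$

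$$\textstyle A\equiv_*B\sqcap\bigsqcap_{i'\in[n]}G_{i'}\equiv_*\bigsqcap S_\beta,\qquad A_i\equiv_*\bigsqcap_{w\in\Omega}W_w\sqcap\bigsqcap_{i'\ne i}V_{i',\beta_{i'}}.\tag{4}$$

The first equivalence supplies $n^n$ positive examples. The names $A_i$ let the oracle refute, by a definition, any CI that handles two of them at once. Again, the first of the following two lemmas is proved in the appendix.

**Lemma 14** *The second template satisfies Points 1 and 2 of Lemma 9 for the liberal protocol.*

**Lemma 15** *There is an $m=O(n\log n)$ such that every $\mathcal{EL}$ TBox $\mathcal H$ over $\Sigma$ that $m$-agrees with the second template has at least $n^n$ CIs, counting an equivalence as two CIs.*

**Proof.** All definitions to which we apply agreement have size $O(nk)$, and this fixes $m$. Let $R$ consist of $B$ and all defined names. For $S\subseteq R$ with $B\in S$, let $J_S$ be the tree $U_*(B)$ with its root label replaced by $S$. It has depth $n+1$, and no node has two successors for the same role. By agreement, $\mathcal H$ entails the primitive definitions of the template, so

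$$\textstyle\bigsqcap S\sqsubseteq_{\mathcal H}J_S.\tag{5}$$

Every defined name implies $B$, so in $I_A$ defined names occur only at the root. Inspecting the successors of the root then gives $I_A\to J_R$. Since also $A\sqsubseteq_*J_R$, we have $A\sqsubseteq_*D$ iff $D\to J_R$, for all $D$ over $\Sigma$. The same holds for $\mathcal H$:

$$A\sqsubseteq_{\mathcal H}D\quad\text{iff}\quad D\to J_R.\tag{6}$$

From right to left, use (5) and agreement on $A\sqsubseteq X$ for $X\in R$. From left to right, use agreement and the second part of Lemma 10.

Next, $J_R$ is a model of $\mathcal H$. Indeed, let $C\sqsubseteq D\in\mathcal H$ and $C\to J_R|_d$, and let $\pi$ be the role sequence leading to $d$. Write $\exists\pi.C$ for the corresponding nested restriction. By (6), $A\sqsubseteq_{\mathcal H}\exists\pi.C\sqsubseteq_{\mathcal H}\exists\pi.D$, and hence $\exists\pi.D\to J_R$. As $\pi$ leads only to $d$, we get $D\to J_R|_d$.

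By (4) and agreement, $\bigsqcap S_\beta\sqsubseteq_{\mathcal H}A$. Since $A\notin S_\beta$, the tree $J_{S_\beta}$ violates some $C\sqsubseteq D\in\mathcal H$. It differs from the model $J_R$ only in its root label. So the violation is at the root, and some name in $R\setminus S_\beta$ is a conjunct of $D$. Every name in $R\setminus S_\beta$ implies some $W_w\notin S_\beta$ under $\mathcal T_*$, and by agreement under $\mathcal H$. Thus

$$C\to J_{S_\beta}\qquad\text{and}\qquad C\sqsubseteq_{\mathcal H}W_w\ \text{ for some }W_w\notin S_\beta.$$

Suppose that the same CI is violated in $J_{S_{\beta'}}$, where $\beta'_i\ne\beta_i$. Put

$$S=\{B\}\cup\{W_{w'}\mid w'\ne w\}\cup\{V_{i',\beta_{i'}}\mid i'\ne i\}.$$

The root label of $C$ is contained in $S_\beta\cap S_{\beta'}\subseteq S$. Hence $C\to J_S$, and $\bigsqcap S\sqsubseteq_{\mathcal H}W_w$ by (5). By (4) and agreement, $\mathcal H\models A_i\equiv W_w\sqcap\bigsqcap S$. Therefore $\mathcal H\models A_i\equiv\bigsqcap S$, and agreement gives

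$$\textstyle\bigsqcap S\sqsubseteq_*A_i\sqsubseteq_*G_{i,w}.$$

However, $S$ contains no $V_{i,\gamma}$, and the names $W_{w'}$ in the definitions of the $V_{i',\beta_{i'}}$ lie in $S_\beta$ and so differ from $W_w$. Every $s_i$-successor of the root of $U_*(\bigsqcap S)$ that is labelled $F$ thus comes from some $G_{i,w'}$ with $w'\ne w$, and is not labelled $P_w$. This contradicts Lemma 1. So different tuples $\beta$ require different CIs. ∎

**Theorem 16** *For all large $N$, every learner in the liberal protocol can be forced to reach cost $2^{\Omega(N^{1/3}\log^{2/3}N)}$ on an acyclic $\mathcal{EL}$ TBox of size at most $N$, while having received only counterexamples of size at most $N$.*

**Proof.** Take the largest power of two $n$ for which the targets have size at most $N$. Then $n=\Theta((N/\log N)^{1/3})$. Lemmas 9, 14 and 15 give cost $2^{\Omega(n\log n)}$, with counterexamples of size $O(n\log n)$. ∎

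## Future Work

Theorems 8, 13 and 16 determine the complexity of both protocols up to constant factors in the exponent. We have not determined it for the two mixed protocols, in which only hypotheses or only entailment queries may use general CIs, although the lower bound of Theorem 16 applies to both. Both templates also have role depth and signature that grow with $N$. Since ontologies in use tend to be shallow, tight bounds for fixed role depth would be of interest.

## Proofs for: Limits of Learnability from Definitions

Fix one of the two templates and a sequence $\sigma$. For a concept $C$ over $\Sigma$, the tree $U_\sigma(C)$ arises from $U_*(C)$, up to repeated conjuncts, by removing each label $F$ and attaching a copy of $F_\sigma$ at that node. The node and the $n$ *new* nodes below it form a *planted path*. In both templates $F$ occurs only in conjunction with $Z_0$. So the start of a planted path is labelled $Z_0$ and has a copy of $U_*(Z_0)$ attached.

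A downward path $d_0,\dots,d_n$ is *full* under the following condition:

- for the first template, each of $d_1,\dots,d_n$ is *lettered*, that is, labelled with some $Y_a$;
- for the second template, the edges are labelled $r_{\sigma_1},\dots,r_{\sigma_n}$ and $d_n$ is labelled $M$.

Planted paths are full, and homomorphisms map full paths to full paths. Call $C$ *clean* if every full path in $U_\sigma(C)$ is planted.

**Lemma 17** *If $C$ and $D$ are clean and $\mathcal T_\sigma\models C\sqsubseteq D$, then $C\sqsubseteq_*D$.*

**Proof.** Let $h$ be a homomorphism from $U_\sigma(D)$ to $U_\sigma(C)$. As $C$ is clean, $h$ maps planted paths to planted paths. So it maps nodes labelled $F$ in $U_*(D)$ to nodes labelled $F$ in $U_*(C)$. To obtain $U_*(D)\to U_*(C)$, it remains to redirect the nodes of $U_*(D)$ that $h$ sends to new nodes.

These form subtrees $U_*(D)|_e$, where $h$ sends the parent of $e$ to the start $f$ of a planted path and sends $e$ to its first new node. Number the levels of such a subtree so that $e$ has level $1$. The subtree has at most $n$ levels. It contains no label $F$, since new nodes are not labelled $Z_0$. We map it into the copy of $U_*(Z_0)$ at $f$.

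*First template.* This copy has a spine $f=z_0,z_1,\dots,z_{n-1}$, where $z_1,\dots,z_{n-1}$ carry all letters. For each $i\in[n]$ it also has a branch $w_{i,i},\dots,w_{i,n}$ below $z_{i-1}$, in which every node except $w_{i,i}$ carries all letters. The subtree at $e$ has only letters as labels. Let $e'$ be one of its nodes, at level $j$.

If all nodes from $e$ to $e'$ are lettered, then $j<n$ because $D$ is clean, and we send $e'$ to $z_j$. Otherwise let $i$ be the level of the first unlettered node among them, and send $e'$ to $w_{i,j}$. This preserves edges and labels.

*Second template.* The only possible label in the subtree is $M$ at level $n$. That would give a full path that is not planted, contrary to $D$ being clean. So the subtree is unlabelled. It and the edge into $e$ use only the roles $r_a$, so it maps into the complete tree $U_*(Z_0)$ of depth $n$. ∎

**Proof of Lemma 11.** Say that $C$ *spells* $\sigma$ if it has a downward path $d_1,\dots,d_n$ such that $Y_{\sigma_j}$ is the only letter in the label of $d_j$, for all $j$. Such a path is determined by its last node, so $C$ spells at most $|C|$ sequences.

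We use the following observation. If none of the nodes $d_1,\dots,d_n$ of a full path is labelled $Z_0$, then the path is planted or contains no new node. Indeed, suppose it contains a new node of the planted path starting at $f$. Then $f$ is not among $d_1,\dots,d_n$, so the path lies within the planted path. Having $n$ edges, it equals that path.

Every name $X$ is clean. In $U_*(X)$, the nodes labelled $Z_0$ are unlettered, and no path has more than $n-1$ consecutive lettered non-root nodes. So $U_*(X)$ has no full path, and the observation applies.

Now suppose that $\mathcal T_\sigma\models X\sqsubseteq C$ and that $C$ does not spell $\sigma$. We show that $C$ is clean. A full path $d_0,\dots,d_n$ in $U_\sigma(C)$ maps to a planted path in $U_\sigma(X)$. So the label of $d_j$ is exactly $\{Y_{\sigma_j}\}$ for all $j\ge1$. If the path is not planted, then it lies in $U_*(C)$ by the observation. Every node that unfolding under $\mathcal T_*$ adds to $C$ carries $Y$, some $W_j$ or some $Q_j$, so $d_1,\dots,d_n$ are nodes of $C$. They do not carry $Y$, so their letters are already present in $C$. Then $C$ spells $\sigma$, a contradiction.

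Let $\alpha$ be $X\sqsubseteq C$ or $X\equiv C$, with $\mathcal T_\sigma\models\alpha$. If $C$ does not spell $\sigma$, then both sides of $\alpha$ are clean, and $\mathcal T_*\models\alpha$ by Lemma 17. This proves Point 2.

For Point 1, $\mathcal T_\sigma$ entails $E_0\sqsubseteq F_\sigma$, while $\mathcal T_*$ does not, since $U_*(E_0)$ has no full path. As $F_\sigma$ spells only $\sigma$, no other target entails this definition. ∎

**Proof of Lemma 14.** Now say that $C$ *spells* $\sigma$ if it has a downward path with edge labels $r_{\sigma_1},\dots,r_{\sigma_n}$ that ends in a node labelled $M$. Again, $C$ spells at most $|C|$ sequences.

A node labelled $M$ in $U_\sigma(C)$ is either the end of a planted path or a node of $C$ that is labelled $M$ in $C$. A full path ending there is planted in the first case and lies in $C$ in the second. So $C$ is clean unless it spells $\sigma$.

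By Lemma 17, a CI or equivalence that is entailed by $\mathcal T_\sigma$ but not by $\mathcal T_*$ has a side that spells $\sigma$. This proves Point 2.

For Point 1, $\mathcal T_\sigma$ entails $A\sqsubseteq\exists s_1.F_\sigma$, while $\mathcal T_*$ does not, since $M$ does not occur in $\mathcal T_*$. This definition spells only $\sigma$, so no other target entails it. ∎
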